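# Certifying cuts: the length of linear programming certificates for $\ell_1$-embeddability

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard certificate that a metric on $n$ points embeds in $\ell_1$ is a list of $O(n^2)$ cuts, or $O(n^3)$ bits. Carr, Konjevod, Little, Natarajan and Parekh proposed a certificate of only $n$ numbers, based on their compact formulation for minimum cut. We observe that their argument applies only to tree metrics, and ask how short a certificate can be when it is checked by *any* linear program of moderate size. The program may depend arbitrarily on the certificate and may have any number of real auxiliary variables. For a size bound between $n^2$ and $2^{n^{1/3-\gamma}}$ inequalities, with $\gamma>0$ fixed, the answer is $\Theta(n^2\log n)$ bits. We also show that a mixed-integer system of such size whose projection is exactly the cut polytope needs $\Omega(n^2)$ integer variables, although $O(n)$ suffice for optimizing over it. Finally, for $\ell_1$ metrics of diameter at most 1 with a fixed positive constant added to every distance, we give a polynomial-time verifiable certificate of $O(n^2\log^2 n)$ bits.

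## 1 Introduction

A linear formulation of a polyhedron serves two purposes. It lets us optimize over the polyhedron, and it lets us prove that a point belongs to it, by exhibiting values for the auxiliary variables. When no compact formulation exists, we can supplement a small linear program with some discrete information and ask how much is needed.

The two purposes then separate. For optimization it is enough that every vertex be reachable by some choice of the discrete information. For membership, every point must be reachable. The first question has been studied as that of minimizing the number of integer variables in a formulation [7]. In this paper we study the second for the cut cone, and find that it needs quadratically more information.

### 1.1 $\ell_1$-embeddability

A semimetric on $n$ points embeds isometrically in $\ell_1$ if and only if it is a nonnegative combination of cuts [9]. Deciding this is NP-complete [1]; see [5] for related hardness results. By Carathéodory's theorem $\binom n2$ cuts suffice, and Ball [3] showed that $\Omega(n^2)$ may be needed. Listing them takes $O(n^3)$ bits, after which a linear program finds their weights.

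Carr et al. [6, Section 5] proposed to replace this list by a scale factor and the $n-1$ auxiliary variables of their minimum cut formulation. As we show in Section 2, this does not work for general $\ell_1$ metrics. It does raise a question that appears not to have been asked: can some other formulation, helped by a short string of advice, do the job?

Known results give little. The exponential lower bound on formulations of Fiorini et al. [11] implies that $\Omega(n)$ bits are necessary for polynomial-size programs. Cevallos, Weltge and Zenklusen [7] showed that describing the cut polytope as the *convex hull* of the projection of a compact mixed-integer system takes $\Omega(n/\log n)$ integer variables, and that $O(n)$ suffice. No argument that passes to convex hulls can therefore give a superlinear bound.

### 1.2 Our results

In our model a certificate of $t$ bits selects a linear program with at most $s$ inequalities, and the metric is accepted if the program is feasible. Real auxiliary values, such as those of [6], are free.

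Our main result is that the shortest certificates have $\Theta(n^2\log n)$ bits whenever $n^2\le s\le 2^{n^{1/3-\gamma}}$ for a fixed $\gamma>0$. For $n^2\le s\le 2^{n^{o(1)}}$ the optimal length satisfies
$$(1/4-o(1))\,n^2\log n\ \le\ t\ \le\ (3/4+o(1))\,n^2\log n$$
(Theorems 2 and 5). The upper bound does not come with an efficient way to construct the program from the certificate.

The lower bound holds even for *padded* metrics, obtained by adding a fixed $\varepsilon\in(0,1]$ to every distance of an $\ell_1$ metric of diameter at most 1. For these the constant $1/4$ is exact (Theorem 6). They also have polynomial-time verifiable certificates of $O(n^2\log^2 n)$ bits (Theorem 7).

Allowing arbitrarily large integers does not bring the certificate down to $n$ numbers. A mixed-integer system with at most $2^{n^{1/3-\gamma}}$ inequalities whose projection is the cut polytope needs $\Omega(n^2)$ integer variables (Theorem 10).

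Stronger programs help little in certifying all $\ell_1$ metrics. Linear programs of size $2^{cn/\log n}$, for a small constant $c$, need $\Omega(n^2/\log n)$ bits. Semidefinite programs of polynomial size need $\Omega(n^2/\log^{12}n)$ bits (Theorem 12).

All these lower bounds are unconditional. They concern the stated kinds of verifier, and not arbitrary polynomial-time algorithms.

The main lower bound compares volumes. Its analytic step, Lemma 4, adapts Fawzi's hypercontractive argument [10] on the Gaussian width of outer approximations of the semidefinite cone. The passage to integer variables adapts the flatness decomposition of [7].

### 1.3 Preliminaries

Let $V_n=\{1,\dots,n\}$ with $n\ge3$, let $E_n$ be its set of pairs, and let $N=\binom n2$. We write $\log$ for the binary logarithm, $\chi_S$ for the incidence vector of $S$, $\delta(S)\in\{0,1\}^{E_n}$ for its cut vector, and $\mathbf 1$ for the all-ones vector. The *cut polytope* is the convex hull of the cut vectors, and the *cut cone* $L_n$ is their conic hull. Put $D_n=\{d\in L_n: d\le\mathbf 1\}$. The *$\varepsilon$-padded* metrics are the members of $D_n+\varepsilon\mathbf 1$.

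For $d\in\mathbb R^{E_n}$, with the convention $d_{ii}=0$, and for a symmetric $n\times n$ matrix $X$, define
$$\Gamma(d)_{ij}=\tfrac12(d_{in}+d_{jn}-d_{ij}),\qquad \Delta(X)_{ij}=X_{ii}+X_{jj}-2X_{ij}.$$
Then $\Delta(\Gamma(d))=d$, and $\Gamma(\delta(S))=\chi_S\chi_S^T$ for $S\subseteq V_{n-1}$. In particular $\Gamma(d)\succeq0$ for $d\in L_n$.

For $x\in\{\pm1\}^m$ let $\varphi(x)=(x_ix_j)_{ij\in E_m}$, and let $\mathcal C_m$ be the convex hull of these vectors. Since $\mathbf 1-\varphi(x)$ is twice a cut vector, $\mathbf 1-y\in L_m$ for all $y\in\mathcal C_m$. The *elliptope* $\mathcal E_m\subseteq[-1,1]^{E_m}$ consists of the off-diagonal parts of positive semidefinite matrices with unit diagonal. Each $y\in\mathcal E_m$ satisfies
$$\langle y,\varphi(x)\rangle\ge-m/2\qquad\forall x\in\{\pm1\}^m.\tag{1}$$

A set has a *linear formulation of size $s$* if it is an affine image of a polyhedron defined by at most $s$ inequalities and any number of equations. It has a *semidefinite formulation of size $s$* if it is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. Affine images and affine sections do not increase either size.

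A *linear certificate system* of length $t$ and size $s$ for a class $\mathcal D\subseteq L_n$ is a family of at most $2^t$ sets $Q_w$, each with a linear formulation of size $s$, such that
$$\mathcal D\subseteq\bigcup_w Q_w\subseteq L_n.$$
The index $w$ is the certificate for the metrics in $Q_w$. Semidefinite certificate systems are defined in the same way.

We use three standard facts.

* *Factorization* [20]. Suppose the affine functions $f_x$ are nonnegative on a nonempty set $Q$ with a linear formulation of size $s$. Then $f_x(y)=\sum_{i=0}^s a_i(y)b_i(x)$ for $y\in Q$, where all $a_i,b_i\ge0$. For a semidefinite formulation of size $s$, the matrix $(f_x(y))$ has positive semidefinite rank at most $s+1$ [14].
* *Hypercontractivity* [18, Theorem 9.21]. A polynomial $g$ of degree 2 on the uniform cube satisfies $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$.
* *Urysohn's inequality* [19, Chapter 1]. For compact convex $K\subseteq\mathbb R^k$ let $\omega(K)=\mathbb E\max_{y\in K}\langle g,y\rangle$, where $g$ is standard Gaussian. Balls minimize $\omega$ among sets of a given volume. The unit ball has volume at most $(2\pi e/k)^{k/2}$ and $\omega\ge\sqrt{k/2}$, so
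$$\operatorname{vol}(K)^{1/k}\le 6\,\omega(K)/k.\tag{2}$$

## 2 Certificates from the minimum cut formulation

The formulation $P(n)$ of [6] has nonnegative variables $x\in\mathbb R^{E_n}$ and $z_2,\dots,z_n$, subject to
$$\sum_k z_k=1,\qquad x_{ik}\ge z_k\quad(i<k),\qquad x_{ik}+x_{jk}\ge x_{ij}+2z_k\quad(i<j<k).$$
The proposed certificate for $d$ is a pair $(\lambda,z)$ with $(d/\lambda,z)$ feasible. Feasibility alone proves nothing, since every metric with $d_{12}>0$ passes with $\lambda=d_{12}$ and $z_2=1$.

The decomposition into cuts in [6] requires that $(x,z)$ be *minimal*, meaning that $x$ cannot be decreased with $z$ fixed. This is a severe restriction.

**Proposition 1.** *If $(x,z)$ is a minimal solution of $P(n)$, then $x$ is a tree metric.*

*Proof.* For nonempty $S\subseteq V_n\setminus\{1\}$, the point $(\delta(S),e_k)$ is feasible exactly when $k=\min S$. By [6, Theorem 11 and its proof], $(x,z)$ is a convex combination of such points. Suppose two sets $S,T$ in this combination have $S\cap T$, $S\setminus T$ and $T\setminus S$ all nonempty, and say $\min S\le\min T$.

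If $\min T\in S$, move a small equal weight from $S,T$ to $S\cup T,S\cap T$. Otherwise move it to $S\setminus T,T\setminus S$. In both cases the two minima are unchanged, and so is $z$. No coordinate of $x$ increases. In the first case the distances between $S\setminus T$ and $T\setminus S$ decrease, and in the second those between $S\cap T$ and the point 1 decrease. This contradicts minimality. The sets therefore form a laminar family, and $x$ is a tree metric. □

The 4-cycle metric $\delta(\{1,2\})+\delta(\{1,4\})$ is in $L_4$ but is not a tree metric. Running the extraction procedure of [6] on it without assuming minimality also fails. When all distances are positive, that procedure first removes a singleton cut. No decomposition of the 4-cycle contains one, because each point makes the triangle inequality between its two neighbors tight.

## 3 The lower bound

Let $m=n-1$ and $M=\binom m2$. For $u\in\mathcal C_m$ define $d^u\in\mathbb R^{E_n}$ by
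$$d^u_{in}=\tfrac12\quad(i\in V_m),\qquad d^u_{ij}=\tfrac12(1-u_{ij})\quad(ij\in E_m).$$
If $u=\varphi(x)$ and $S=\{i:x_i=1\}$, then $d^u=\frac12(\delta(S)+\delta(V_m\setminus S))$. Hence every $d^u$ lies in the cut polytope, and the class
$$H_\varepsilon=\{d^u+\varepsilon\mathbf 1: u\in\mathcal C_m\}$$
consists of $\varepsilon$-padded metrics.

**Theorem 2.** *Let $0\le\varepsilon\le1$ and $\Lambda=\ln((s+1)m^3)$. Every linear certificate system of size $s$ for $H_\varepsilon$, and hence every one for the $\varepsilon$-padded metrics or for $L_n$, has length*
$$t\ \ge\ \frac M2\log\frac{m}{\Lambda^3}-11M.$$

We first need to know that $\mathcal C_m$ is large. The following crude estimate is enough; see [2] for a closer study of these volumes.

**Lemma 3.** $\operatorname{vol}(\mathcal C_m)^{1/M}\ge 2/(\pi\sqrt m)$.

*Proof.* Build a positive definite matrix with unit diagonal one row at a time. If $X$ is the current $j\times j$ matrix, allow any new row $v\in\mathbb R^j$ with $v^TX^{-1}v\le1/2$. Each step multiplies the determinant by at least $1/2$, so $\det X\ge2^{-j}$. The allowed rows include the image under $X^{1/2}$ of a centered cube of side $\sqrt{2/j}$. They therefore have volume at least $j^{-j/2}\ge m^{-j/2}$. Multiplying over $j<m$ gives $\operatorname{vol}(\mathcal E_m)\ge m^{-M/2}$.

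For $y\in\mathcal E_m$, the signs of a Gaussian vector with correlations $y_{ij}$ have correlations $\frac2\pi\arcsin y_{ij}$ [12]. This defines an injection of $\mathcal E_m$ into $\mathcal C_m$ with Jacobian at least $(2/\pi)^M$. □

Next we show that a polytope with a small formulation has small volume if it even roughly satisfies (1). The splitting of the factorization and the use of hypercontractivity follow [10, Section 4].

**Lemma 4.** *Let $Q\subseteq[-1,1]^{E_m}$ have a linear formulation of size $s$, and suppose $\langle y,\varphi(x)\rangle\ge-m$ for all $y\in Q$ and $x\in\{\pm1\}^m$. Then, with $\Lambda=\ln((s+1)m^3)$,*
$$\operatorname{vol}(Q)^{1/M}\le120\,\Lambda^{3/2}/m.$$

*Proof.* We may assume $Q\ne\emptyset$. The functions $f_x(y)=1+\langle y,\varphi(x)\rangle/m$ take values in $[0,m]$ on $Q$. Factor them as
$$f_x(y)=\sum_i a_i(y)b_i(x)\tag{3}$$
with at most $s+1$ nonnegative terms. Discard the terms with $b_i\equiv0$, and rescale so that $\mathbb E\,b_i=1$ for uniform $x$.

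The coordinates of $\varphi$ are orthonormal and have mean zero. Averaging (3), first as it stands and then after multiplying by $\varphi(x)$, gives
$$\sum_i a_i(y)=1,\qquad \frac ym=\sum_i a_i(y)v_i,\qquad\text{where } v_i=\mathbb E[b_i\varphi].\tag{4}$$

Call $i$ *flat* if $\max b_i\le e^\Lambda$. Note that $\Lambda\ge2$, and put $p=\Lambda/(\Lambda-1)$. For flat $i$ we have $\|b_i\|_p\le(\max b_i)^{1/\Lambda}\le e$. For any unit vector $u$, Hölder's inequality and hypercontractivity give
$$\langle u,v_i\rangle\le\|b_i\|_p\,\|\langle u,\varphi\rangle\|_\Lambda\le e\Lambda.$$
So the flat terms in (4) sum to a point in the convex hull of at most $s+2$ fixed vectors, including 0, of norm at most $e\Lambda$. By the usual bound on a maximum of Gaussians, this hull has Gaussian width at most $e\Lambda\sqrt{2\ln(s+2)}\le4\Lambda^{3/2}$.

If $i$ is not flat, evaluating (3) at a maximizer of $b_i$ gives $a_i(y)\le me^{-\Lambda}$. Since $\|v_i\|\le\sqrt M$, these terms sum to a vector of norm at most $\sqrt M/m^2$. A ball of this radius has Gaussian width at most 1.

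Thus $\omega(Q)\le5m\Lambda^{3/2}$. The lemma follows from (2) and $M\ge m^2/4$. □

*Proof of Theorem 2.* Let $r=\frac12+\varepsilon$ and define an affine injection $\Phi:\mathbb R^{E_m}\to\mathbb R^{E_n}$ by
$$\Phi(y)_{in}=r\quad(i\in V_m),\qquad\Phi(y)_{ij}=2r(1-y_{ij})\quad(ij\in E_m).$$
On $V_m$, the matrix $\Gamma(\Phi(y))$ has diagonal entries $r$ and off-diagonal entries $ry_{ij}$. Therefore
$$\Phi^{-1}(L_n)\subseteq\mathcal E_m.\tag{5}$$
Also $d^u+\varepsilon\mathbf 1=\Phi(\frac12\mathbf 1+\frac1{4r}u)$ and $4r\le6$, so Lemma 3 gives
$$\operatorname{vol}(\Phi^{-1}(H_\varepsilon))^{1/M}\ge\frac1{3\pi\sqrt m}.\tag{6}$$
The sets $\Phi^{-1}(Q_w)$ cover $\Phi^{-1}(H_\varepsilon)$. By (5) and (1), Lemma 4 applies to each of them. Hence
$$2^t\ge\left(\frac{\sqrt m}{360\pi\,\Lambda^{3/2}}\right)^M,$$
and $360\pi<2^{11}$. □

## 4 Short certificates

In this section we give three upper bounds. We state them first and collect the proofs in Section 4.3.

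### 4.1 Matching the lower bound

Although a decomposition may need $\Omega(n^2)$ cuts, a suitably chosen one has a support that is determined by the unweighted sum of its cuts. This sum is a metric with small integer distances, and it serves as the certificate.

**Theorem 5.** *There is a linear certificate system for $L_n$ of size $N$ and length $\frac34n^2\log n+O(n^2)$.*

For padded metrics, small boxes already attain the leading term of Theorem 2 when $s\le 2^{n^{o(1)}}$.

**Theorem 6.** *For fixed $0<\varepsilon\le1$, there is a linear certificate system for the $\varepsilon$-padded metrics of size $2N$ and length $\frac14n^2\log n+O(n^2)$.*

### 4.2 A polynomial-time verifier

Neither system above is known to be efficiently decodable. For padded metrics, efficiency costs at most one more logarithmic factor.

**Theorem 7.** *For fixed rational $0<\varepsilon\le1$, the $\varepsilon$-padded metrics have a certificate system of length $O(n^2\log^2n)$ in which each $Q_w$ is a box, possibly empty, computable from $w$ in polynomial time.*

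Newman and Rabinovich [17] used spectral sparsification to approximate an $\ell_1$ metric by few cuts. We use the same tool, and then certify exact membership by absorbing the error in the padding.

### 4.3 Proofs

**Lemma 8.** *There is an absolute constant $C$ such that, for $0<h\le n^{-1/2}$, at most $(C/(h\sqrt n))^N$ of the cubes $v+[-h/2,h/2]^{E_n}$ with $v\in h\mathbb Z^{E_n}$ meet $D_n$.*

*Proof.* Let $g\in\mathbb R^{E_n}$ be standard Gaussian, and let $G$ be the corresponding symmetric matrix with zero diagonal. For $d\in D_n$, the matrix $\Gamma=\Gamma(d)$ is positive semidefinite with diagonal in $[0,1]$. Hence
$$\langle g,d\rangle=\sum_i\Gamma_{ii}\sum_jG_{ij}-\operatorname{tr}(G\Gamma)\le\sum_i\Big|\sum_jG_{ij}\Big|+n\|G\|.$$
The expected operator norm of $G$ is $O(\sqrt n)$, so $\omega(D_n)=O(n^{3/2})$.

The cubes in question have disjoint interiors and volume $h^N$. They lie in $D_n+[-h,h]^{E_n}$, whose Gaussian width is at most $\omega(D_n)+hN=O(n^{3/2})$. Now apply (2). □

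*Proof of Theorem 5.* We use a pulling triangulation of $L_n$, in the following concrete form. Fix an order on the nonempty subsets of $V_{n-1}$. For $d\in L_n$, the vectors $\lambda\ge0$ with $\sum_S\lambda_S\delta(S)=d$ form a nonempty polytope. Let $\lambda^d$ be its lexicographically largest point, and let $\mathcal S(d)$ be the support of $\lambda^d$. Since $\lambda^d$ is a vertex, $|\mathcal S(d)|\le N$.

Put $p=\sum_{S\in\mathcal S(d)}\delta(S)$, and let $\xi$ be the incidence vector of $\mathcal S(d)$. We claim that $\lambda^p=\xi$. Otherwise $\lambda^p-\xi$ is lexicographically positive. For small $\eta>0$, the vector $\lambda^d+\eta(\lambda^p-\xi)$ is then a nonnegative decomposition of $d$ lexicographically larger than $\lambda^d$, a contradiction.

Thus $\mathcal S(p)=\mathcal S(d)$, and $d$ lies in the cone $Q_p\subseteq L_n$ generated by the cuts of $\mathcal S(p)$. This cone has a formulation of size $N$. Since $p$ is integral and $p/N\in D_n$, Lemma 8 with $h=1/N$ shows that at most $(Cn^{3/2})^N$ vectors $p$ occur. □

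For the remaining proofs we need the inequality of Charikar and Wirth [8]: there is an integer $\kappa=O(\log n)$ such that $\max_{y\in\mathcal E_n}\langle a,y\rangle\le\kappa\max_{y\in\mathcal C_n}\langle a,y\rangle$ for all $a$. Equivalently, $\mathcal E_n\subseteq\kappa\,\mathcal C_n$.

**Lemma 9.** *Let $\alpha,\rho>0$.*

*(a) If $\|v\|_\infty\le\alpha/n$, then $\alpha\mathbf 1+v\in L_n$.*

*(b) If $X\succeq0$ has diagonal entries at most $\rho$, then $\Delta(X)+2\rho\kappa\mathbf 1\in L_n$.*

*Proof.* (a) It suffices to show that $y=-v/\alpha$ lies in $\mathcal C_n$. A vector in $[-1,1]^{E_n}$ supported on a matching lies in $\mathcal C_n$. Indeed, choose unbiased signs with the prescribed correlation on each matched pair, independently across pairs and unmatched points. Now partition $E_n$ into $n$ matchings. Then $y$ is the average of the restrictions of $ny$ to these matchings.

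(b) The off-diagonal part $y$ of $X/\rho$ lies in $\mathcal E_n$, as we see by raising the diagonal to 1. Hence $y/\kappa\in\mathcal C_n$, and
$$\Delta(X)+2\rho\kappa\mathbf 1=\sum_iX_{ii}\,\delta(\{i\})+2\rho\kappa\,(\mathbf 1-y/\kappa)\in L_n.\qquad\square$$

*Proof of Theorem 6.* Take the cubes of Lemma 8 with $h=\varepsilon/n$ that meet $D_n$, and translate them by $\varepsilon\mathbf 1$. They cover the padded metrics, and there are at most $(C\sqrt n/\varepsilon)^N$ of them. Each of their points has the form $d_0+\varepsilon\mathbf 1+v$ with $d_0\in D_n$ and $\|v\|_\infty\le\varepsilon/n$, so it lies in $L_n$ by Lemma 9(a). □

*Proof of Theorem 7.* Let $\rho=\varepsilon/(4\kappa)$. A certificate $w$ lists sets $S_1,\dots,S_K$, rational weights $\mu_j\ge0$, and a rational symmetric matrix $X$. The verifier checks that $X\succeq0$ and that its diagonal entries are at most $\rho$. If this fails, $Q_w=\emptyset$. Otherwise $Q_w$ is the box of $\ell_\infty$-radius $\varepsilon/(2n)$ centered at
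$$\sum_j\mu_j\delta(S_j)+\Delta(X)+\varepsilon\mathbf 1.\tag{7}$$
Using half of $\varepsilon\mathbf 1$ in each part of Lemma 9 shows that $Q_w\subseteq L_n$.

Now let $d_0\in D_n$ and write $\Gamma=\Gamma(d_0)=\sum_S\lambda_S\chi_S\chi_S^T$, summing over nonempty $S\subseteq V_{n-1}$. Batson, Spielman and Srivastava [4] showed that, for $0<\eta<1$, any such sum of rank-one matrices has a nonnegative reweighting $\Gamma'=\sum_{j\le K}\mu_j\chi_{S_j}\chi_{S_j}^T$ with $K=O(n/\eta^2)$ and $(1-\eta)\Gamma\preceq\Gamma'\preceq\Gamma$.

Take $\eta=\rho/2$, so that $K=O(n\log^2n)$, and let $X=\Gamma-\Gamma'$. Then $X\succeq0$, its diagonal entries are at most $\rho/2$, and every $\mu_j\le1$. The center (7) equals $d_0+\varepsilon\mathbf 1$.

It remains to round. Round the weights and the entries of $X$ down to multiples of $\tau$, and add $n\tau I$ to $X$. The new matrix is positive semidefinite, with diagonal entries at most $\rho/2+n\tau$. Each coordinate of the center moves by at most $(K+2n+4)\tau$. For a sufficiently small inverse-polynomial $\tau$, the certificate is therefore valid and its box contains $d_0+\varepsilon\mathbf 1$. Its length is $O(Kn+n^2\log n)=O(n^2\log^2n)$. □

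## 5 Integer variables

Consider a linear system in $d$, any number of continuous variables, and $\ell$ integer variables. Its *projection* is the set of $d$ for which it has a solution. No convex hull is taken.

If the integer variables are binary, fixing them gives $2^\ell$ polyhedra, and Theorem 2 applies directly. Conversely, Theorem 7 yields a polynomial-size system with $O(n^2\log^2n)$ binary variables whose projection lies between $D_n+\varepsilon\mathbf 1$ and $L_n$. To obtain it, take a circuit that checks $w$ and computes its box, and linearize the gates in the usual way. The gate variables may be continuous, since binary inputs force their values.

An unbounded integer can carry many bits, so general integer variables need a separate argument.

**Theorem 10.** *Fix $0<\gamma<1/3$. Let $P$ be the projection of a mixed-integer linear system with at most $2^{n^{1/3-\gamma}}$ inequalities and $\ell$ integer variables of unrestricted range. If $H_\varepsilon\subseteq P\subseteq L_n$ for some $0\le\varepsilon\le1$, then $\ell=\Omega(n^2)$. In particular this holds if $P$ is the cut polytope.*

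We use the flatness theorem [15]: for an absolute constant $C_0$, every compact convex subset of $\mathbb R^\ell$ without integer points has width at most $C_0\ell^2$ along some nonzero integer vector. The next lemma is a covering version of the decomposition in [7].

**Lemma 11.** *Let $R\subseteq[-1,1]^{E_m}\times\mathbb R^\ell$ be a polytope with a linear formulation of size $s$. Suppose that*
$$Y=\{y:(y,z)\in R\text{ for some }z\in\mathbb Z^\ell\}$$
*is contained in $\mathcal E_m$. Then $Y$ is covered by at most $((m+1)C_0\ell^2+1)^\ell$ polytopes satisfying the hypotheses of Lemma 4.*

*Proof.* We use induction on $\ell$. If $\langle y,\varphi(x)\rangle\ge-m$ throughout $R$ for every $x$, the projection of $R$ onto $y$ is the only polytope needed. By (1), this is the case when $\ell=0$.

Otherwise choose $(y^*,z^*)\in R$ and $x$ with $\langle y^*,\varphi(x)\rangle<-m$, and let $\theta=1/(m+1)$. For every $(y,z)\in R$,
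$$\langle(1-\theta)y^*+\theta y,\varphi(x)\rangle<-m+\theta(m+M)=-m/2.$$
By convexity of $R$ and (1), the vector $(1-\theta)z^*+\theta z$ is not integral. So if $Z$ is the projection of $R$ onto $z$, then $(1-\theta)z^*+\theta Z$ has no integer point.

By the flatness theorem, $Z$ has width at most $(m+1)C_0\ell^2$ along some primitive integer vector $c$. Its integer points thus lie on at most $(m+1)C_0\ell^2+1$ hyperplanes $\langle c,z\rangle=j$ with $j\in\mathbb Z$. The integer points of each hyperplane can be parametrized affinely by $\mathbb Z^{\ell-1}$. This substitution adds no inequalities, so the inductive hypothesis applies to each hyperplane. □

*Proof of Theorem 10.* We may assume $\ell\le n^2$. Substitute $d=\Phi(y)$, and add the constraints $\|y\|_\infty\le1$ and $\|z\|_\infty\le B$, where $z$ is the vector of integer variables. Let $R_B$ be the projection of the linear relaxation onto $(y,z)$. It has a formulation of size $2^{n^{1/3-\gamma}}+O(n^2)$, so $\Lambda=O(n^{1/3-\gamma})$ in Lemma 4.

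By (5), Lemma 11 applies to $R_B$. Together with Lemma 4, it shows that the corresponding set $Y_B$ satisfies
$$\operatorname{vol}(Y_B)\le2^{O(\ell\log n)}\big(O(n^{-1/2-3\gamma/2})\big)^M,$$
uniformly in $B$. As $B\to\infty$, the sets $Y_B$ increase to $\Phi^{-1}(P)\supseteq\Phi^{-1}(H_\varepsilon)$. Comparing with (6) gives
$$O(\ell\log n)\ge\tfrac32\gamma M\log n-O(M),$$
and so $\ell=\Omega(n^2)$. □

## 6 Larger programs and semidefinite programs

Lemma 4 gives nothing for very large linear programs. It is false for semidefinite programs, since the elliptope has a small semidefinite formulation. A different family of metrics gives nearly quadratic bounds in both cases.

**Theorem 12.** *There is a constant $c>0$ such that the following hold.*

*(a) Every linear certificate system for $L_n$ of size $s\le2^{cn/\log n}$ has length $\Omega(n^2/\log n)$.*

*(b) Every semidefinite certificate system for $L_n$ of size $s$, where $n\le s\le2^{cn^{1/13}}$, has length $\Omega(n^2/\log^{12}s)$.*

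For a graph $G$, let $\operatorname{rk}(G)$ be the nonnegative rank, in the linear case, or the positive semidefinite rank, in the semidefinite case, of the slack matrix of its stable set polytope $\operatorname{STAB}(G)$. For all large $b$ there are $b$-vertex graphs with $\operatorname{rk}(G)\ge2^{\Omega(b/\log b)}$ in the linear case [13], and with $\operatorname{rk}(G)\ge2^{\Omega(b^{1/13})}$ in the semidefinite case [16]. We show that a single certificate must account for many independent points of $\operatorname{STAB}(G)$.

**Lemma 13.** *Let $k=\lfloor(n-1)/2\rfloor$, let $G$ have $b\le k$ vertices, and let $q=\lfloor k/b\rfloor$. Every linear or semidefinite certificate system of size $s$ for $L_n$ has length*
$$t\ge kq\,\log\frac{\operatorname{rk}(G)}{(s+1)(b+1)}.$$

*Proof.* Put $\theta=(s+1)(b+1)/\operatorname{rk}(G)$, and assume $\theta<1$. Call a subset of $\operatorname{STAB}(G)$ *small* if it has a formulation of size $s$. We claim that there is a nonempty set $U$ of vertices of $\operatorname{STAB}(G)$ such that every small set contains at most $\theta|U|$ of them.

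If not, we can repeatedly cover more than a $\theta$ fraction of the remaining vertices by a small set. There are at most $2^b$ vertices, so fewer than $(b+1)/\theta$ small sets cover them all. By factorization, the slack columns of the vertices in one small set form a matrix whose rank, of the relevant kind, is at most $s+1$. Both kinds of rank are subadditive over blocks of columns. Thus $\operatorname{rk}(G)<(s+1)(b+1)/\theta$, a contradiction.

Inside $V_{n-1}$ choose $k$ *selector* points, and identify $qb$ other points with the vertices of disjoint copies $G_1,\dots,G_q$ of $G$. Let $A$ be the affine space of all $d$ such that $\Gamma(d)_{aa}=1$ for each selector $a$, and $\Gamma(d)_{uv}=0$ for each edge $uv$ of each copy. Define
$$\pi_{a,j}(d)=(\Gamma(d)_{av})_{v\in V(G_j)}.$$

Suppose $d=\sum_{S\subseteq V_{n-1}}\lambda_S\delta(S)$ lies in $A$, with $\lambda\ge0$. Every $S$ with $\lambda_S>0$ meets each copy in a stable set, and $\sum_{S\ni a}\lambda_S=1$. Therefore
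$$\pi_{a,j}(d)=\sum_{S\ni a}\lambda_S\,\chi_{S\cap V(G_j)}\in\operatorname{STAB}(G).$$
It follows that every set $\pi_{a,j}(Q_w\cap A)$ is small.

Conversely, choose for each pair $(a,j)$ a stable set $I_{a,j}$ of $G_j$ with incidence vector in $U$. The metric
$$d=\sum_a\delta(\{a\}\cup I_{a,1}\cup\dots\cup I_{a,q})$$
lies in $L_n\cap A$ and has $\pi_{a,j}(d)=\chi_{I_{a,j}}$. This gives $|U|^{kq}$ distinct metrics, of which each $Q_w$ contains at most $(\theta|U|)^{kq}$. Hence $2^t\ge\theta^{-kq}$. □

*Proof of Theorem 12.* For (a), take $b=k$ and the graph of [13]. If $c$ is small, the logarithm in Lemma 13 is $\Omega(n/\log n)$.

For (b), take the graph of [16] with $b=\lceil(C_1\log s)^{13}\rceil$, where $C_1$ is a large constant. If $c$ is small then $b\le k$. The logarithm in Lemma 13 is at least $\log s$, and $kq=\Omega(n^2/\log^{13}s)$. □

## 7 Concluding remarks and open questions

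Can every $\ell_1$ metric be certified to a polynomial-time verifier with $O(n^{3-\gamma})$ bits, for some $\gamma>0$? A negative answer would be hard to prove. Even showing that polynomial-size systems with projection $D_n$ need more than $O(n^2\log n)$ binary variables would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

To see this, note that testing whether a given sparse decomposition of $p$ is lexicographically largest is in coNP. The map $p\mapsto\mathcal S(p)$ of Theorem 5 is therefore computable in the polynomial hierarchy. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it has polynomial-size circuits on the $O(n^2\log n)$ bits of $p$. Linearizing these circuits and the products of cut coordinates with weights in $[0,1]$, and imposing $d\le\mathbf 1$, would give such a system.

Two questions seem more approachable. For linear certificate systems for $L_n$ of polynomial size, where between $1/4$ and $3/4$ does the leading constant lie? And do semidefinite programs of polynomial size admit certificates of $O(n^2)$ bits?

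## References

[1] D. Avis and M. Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks*, 21:595–617, 1991.

[2] D. Avis, L. Devroye, and A. Deza. On the volumes of the elliptope, metric polytope, and cut polytope. arXiv:2604.16735, 2026.

[3] K. Ball. Isometric embedding in $l_p$-spaces. *European J. Combin.*, 11:305–311, 1990.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.

[5] A. Caprara, F. Furini, C. Gentile, L. Liberti, and A. Lodi. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896, 2026.

[6] R. D. Carr, G. Konjevod, G. Little, V. Natarajan, and O. Parekh. Compacting cuts: a new linear formulation for minimum cut. In *Proceedings of SODA*, 2007.

[7] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018. arXiv:1712.02176.

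[8] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proceedings of FOCS*, 2004.

[9] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[10] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 46(4), 2021. arXiv:1811.09649.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2):17, 2015.

[12] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[13] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 47:241–269, 2018.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

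[15] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Math.*, 128:577–602, 1988.

[16] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015. arXiv:1411.6317.

[17] I. Newman and Y. Rabinovich. On multiplicative $\lambda$-approximations and some geometric applications. *SIAM J. Comput.*, 42:855–883, 2013.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43:441–466, 1991.
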